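# The Capacity of Structured Learning with Relaxed Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning guarantees for LP-relaxed inference assume that the data are algorithmically separable. We measure how restrictive this assumption is, and how far a better linear program can weaken it. Consider a binary pairwise Markov random field with $n$ nodes, $d$ weights and independent Gaussian features, with fractional predictions counted as errors. On every graph, exact inference can fit $\Theta(d/n)$ examples, and so can the basic semidefinite relaxation. Linear programs that are fixed before the features are drawn can do much worse. On the complete graph, the best LP relaxation with $N$ inequalities and any number of auxiliary variables fits $\Theta(d\log N/n^2)$ examples, for $n^3\le N\le 2^n$. On graphs whose girth exceeds a constant multiple of $\log\log N$, no such relaxation improves by more than a constant factor on classifying each node and edge independently. No complexity assumptions are used.

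## 1 Introduction

Kulesza and Pereira [1] showed that relaxing inference changes what a structured model can express. They gave a three-node problem that is separable under exact inference, but on which the standard LP relaxation fails for all weights. They also proved learning bounds for LP-relaxed inference. These are informative when the data are, at least approximately, *algorithmically separable*, meaning that some weight vector makes the relaxation itself return the correct labels.

Their counterexample is easily repaired by adding a constraint on the triangle. One might therefore hope that a good relaxation of moderate size makes algorithmic separability almost as common as separability, with exceptions only for contrived data.

We show that this hope fails in the random feature model that Cover [2] and Gardner [3] made standard for linear classifiers. Each example uses up a definite number $\delta$ of weights, which depends on the inference method, so that $d$ weights fit about $d/\delta$ examples. For a binary pairwise model with $n$ nodes and edge set $E$, we obtain the following values.

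| Inference | Graph | Weights per example |
|---|---|---|
| Exact, or semidefinite relaxation | any | between $n/4$ and $4n$ |
| Best LP with $N\ge n^3$ inequalities | complete | $\Theta(n+n^2/\log N)$ |
| Any LP with $N$ inequalities | girth $\ge 8\log_2\log_2(4N)+2$ | $\Theta(n+\lvert E\rvert)$ |
| Standard (local) LP | $\lvert E\rvert/n\to\infty$ | $(1-o(1))(n+\lvert E\rvert)/2$ |
| Independent classifiers | any | $(n+\lvert E\rvert)/2$ |

Thus exact inference pays per node, while small linear programs pay per edge, with a discount of at most $O(\log N)$. On the complete graph, an LP needs $2^{\Omega(n)}$ inequalities to come within a constant factor of exact inference. The loss is not forced by tractability, since a semidefinite program with one $(n+1)\times(n+1)$ matrix comes within a factor of 16 on every graph.

## 2 Setting

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$. Its nodes and edges are the $D=n+|E|$ *parts* of the model. A labeling $y\in\{\pm1\}^n$ is represented by
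$$\phi(y)=\big((y_i)_{i\in V},\,(y_iy_j)_{ij\in E}\big)\in\{\pm1\}^D .$$
An input is a matrix $X\in\mathbb R^{D\times d}$ with one feature vector per part. Weights $w\in\mathbb R^d$ give $y$ the score $\langle Xw,\phi(y)\rangle$.

A *relaxation* is a compact convex set $P\subseteq[-1,1]^D$ that contains every $\phi(y)$. Inference maximizes $\langle Xw,z\rangle$ over $z\in P$. We use four standard examples.

- The marginal polytope $\mathcal M=\operatorname{conv}\{\phi(y)\}$ gives exact inference.
- The cube $[-1,1]^D$ classifies every part independently.
- The local polytope $\mathcal L$ adds to the cube the constraints $1+sz_i+tz_j+stz_{ij}\ge0$ for $ij\in E$ and $s,t\in\{\pm1\}$.
- The semidefinite relaxation $\mathcal S$ consists of the points with $z_i=\langle v_0,v_i\rangle$ and $z_{ij}=\langle v_i,v_j\rangle$ for unit vectors $v_0,\dots,v_n$.

A relaxation is an *LP of size $N$* if it is the projection of a polyhedron defined by at most $N$ inequalities. Equations and auxiliary variables are free. We always take $N\ge2D$, the size of the cube. This definition includes the Sherali–Adams hierarchy and all cycle and cluster relaxations.

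**Definition 1.** *A vector $w$ **fits** the example $(X,y)$ under $P$ if $\phi(y)$ is the unique maximizer of $\langle Xw,z\rangle$ over $P$. A sample is **algorithmically separable** under $P$ if one vector fits all its examples.*

Throughout, the inputs $X_1,\dots,X_m$ have independent standard Gaussian entries. The relaxation and, unless stated otherwise, the labelings $y^1,\dots,y^m$ are arbitrary but fixed before the inputs are drawn. In particular, $P$ may be tailored to the graph and the labelings.

We write $g$ for a standard Gaussian vector, $r_\pm=\max(\pm r,0)$, and $c,C$ for positive absolute constants.

## 3 Algorithmic capacity

### 3.1 The cost of an example

For a closed convex cone $T$ with polar $T^\circ$ and projection $\Pi_T$, the statistical dimension [4] is
$$\delta(T)=\mathbb E\|\Pi_Tg\|^2=\mathbb E\max_{u\in T}\big(2\langle g,u\rangle-\|u\|^2\big)=\mathbb E\operatorname{dist}(g,T^\circ)^2. \tag{1}$$
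It is monotone under inclusion and additive over products.

**Definition 2.** *Let $T(P,y)$ be the closed cone generated by $P-\phi(y)$. The **cost** of $y$ under $P$ is $\delta(P,y)=\delta(T(P,y))$.*

The next theorem says that separability is lost when the total cost passes $d$. It follows from two standard facts. For a compact set $U$ of unit vectors, put $\omega(U)=\mathbb E\max_{u\in U}\langle g,u\rangle$. If $U$ is the set of unit vectors in $T$, then $\omega(U)^2\le\delta(T)\le\omega(U)^2+1$ [4, Proposition 10.2]. For a standard Gaussian matrix $X$ and compact sets $U,W$ of unit vectors, Gordon's inequality [5] gives
$$\mathbb E\min_{w\in W}\max_{u\in U}\langle u,Xw\rangle\ge\omega(U)-\omega(W). \tag{2}$$
The min–max is 1-Lipschitz in $X$, so it falls $t$ or more below its mean with probability at most $e^{-t^2/2}$.

**Theorem 1.** *Let $\Delta=\sum_j\delta(P,y^j)$ and $t>0$.*

*(a) Suppose $\sqrt d\ge\sqrt\Delta+t+1$. With probability at least $1-e^{-t^2/8}$, some unit vector $w$ satisfies*
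$$\langle X_jw,\phi(y^j)-z\rangle\ge\frac{t}{2\sqrt{mD}}\,\|\phi(y^j)-z\|_1\qquad\text{for all }j\text{ and all }z\in P. \tag{3}$$

*(b) Suppose $\sqrt d\le\sqrt\Delta-t-1$. With probability at least $1-e^{-t^2/2}$, no $w\ne0$ makes $\phi(y^j)$ a maximizer for every $j$.*

*Proof.* Stack the inputs into one matrix $X$. Let $T=\prod_jT(P,y^j)$, and let $U$ be its set of unit vectors. Then $\sqrt\Delta-1\le\omega(U)\le\sqrt\Delta$. The unit sphere of $\mathbb R^d$ has $\omega$ between $\sqrt d-1$ and $\sqrt d$.

(a) Applying (2) to $X^\top$ shows that $\min_{u\in U}\|X^\top u\|$ has mean at least $t$. It is therefore at least $t/2$ with the stated probability. Since $T$ lies in an orthant, $B=\{u\in T:\|u\|_1=1\}$ is compact and convex. Its image $X^\top B$ is at distance at least $\gamma=t/(2\sqrt{mD})$ from the origin. A separating hyperplane gives a unit $w$ with $\langle Xw,u\rangle\le-\gamma$ on $B$, which implies (3).

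(b) By (2), with the stated probability every unit $w$ has some $u=(u_1,\dots,u_m)\in T$ with $\langle u,Xw\rangle>0$. Then $\langle u_j,X_jw\rangle>0$ for some $j$, so $\phi(y^j)$ is not a maximizer. □

When the cost is high, giving up some examples does not help, and neither does choosing the labelings after seeing the inputs.

**Corollary 1.** *Suppose $\delta(P,y)\ge\delta\ge16(n+\ln m)$ for all $y$. With probability at least $1-e^{-d}$, every $w\neq0$ has a labeling among its maximizers on at most $16d/\delta$ of the inputs.*

*Proof.* Let $s=\lceil16d/\delta\rceil$. Fix $s$ inputs and a labeling for each. Theorem 1(b) applies to them with $t=\sqrt{s\delta}/2$, so its failure probability is at most $e^{-s\delta/8}$. There are at most $(m2^n)^s\le e^{s\delta/16}$ such choices. The union bound gives $e^{-s\delta/16}\le e^{-d}$. □

### 3.2 The local relaxation

The cones of the cube are orthants, so its cost is $D/2$. Theorem 1 then recovers Cover's count of two binary decisions per weight. When the average degree is large, the local LP does asymptotically no better.

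**Claim 1.** *Every relaxation has $n/4\le\delta(P,y)\le D/2$. If $|E|/n\to\infty$, then $\delta(\mathcal L,y)=(1-o(1))D/2$.*

*Proof.* The upper bound follows from monotonicity, and it suffices to prove the lower bound for $\mathcal M$. Coordinatewise multiplication by $\phi(y)$ preserves $\mathcal M$, $\mathcal L$ and $\mathcal S$, so for these sets we may take $y=\mathbf 1$.

Let $\chi_i$ indicate the $n_i$ parts that contain node $i$. Flipping that node shows $-\chi_i\in T(\mathcal M,\mathbf 1)$. Put $r_i=\langle g,\chi_i\rangle_-$ and $u=-\sum_i r_i\chi_i/(2n_i)$. Then $\langle g,u\rangle=\sum_ir_i^2/(2n_i)$. Each part contains at most two nodes, so $\|u\|^2\le\sum_i r_i^2/(2n_i)$. Since $\mathbb Er_i^2=n_i/2$, formula (1) gives $\delta\ge n/4$.

The polytope $\mathcal L$ contains every point of the cube whose node coordinates vanish. For any $K>0$, its cone therefore contains the vector with $u_i=-K/2$ and $u_{ij}=-\min((g_{ij})_-,K)$. By (1),
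$$\delta(\mathcal L,\mathbf 1)\ge|E|\big(\tfrac12-\mathbb E(g_1-K)_+^2\big)-nK^2/4 .$$
Take $K=(|E|/n)^{1/4}$. □

## 4 Insufficiency of larger linear programs

Claim 1 uses explicit fractional points of $\mathcal L$, which further constraints could remove. We now show that every small LP retains enough fractional points to keep its cost high.

**Theorem 2.** *Let $P$ be an LP of size $N$ on any graph $G$. For every labeling $y$,*
$$\delta(P,y)\ge c\,|E|/\ln N .$$
*If the girth of $G$ is at least $8\log_2\log_2(4N)+2$, then $\delta(P,y)\ge cD$.*

The proof shows that $P$ contains a point with edge coordinates $\eta\sigma$, for a suitable $\eta>0$ and most sign patterns $\sigma\in\{\pm1\}^E$. When $\sigma$ is the sign pattern of the edge potentials, this point scores well.

### 4.1 A decomposition

For functions on $\{\pm1\}^n$, write $x^S=\prod_{i\in S}x_i$, $\hat a(S)=\mathbb E\,a(x)x^S$ and $\|a\|^2=\mathbb E\,a^2$, under the uniform distribution. Define the bilinear operation
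$$(a\star b)(x)=\sum_{S\subseteq V}9^{-|S|}\,\hat a(S)\,\hat b(S)\,x^S .$$

**Lemma 1.** *There are finitely many functions $C_h(x)=\prod_{i\in I_h}(1\pm x_i)$, and maps $\alpha_h,\beta_h$ from nonnegative functions to nonnegative numbers, such that for all $a,b\ge0$,*
$$a\star b=\sum_h\alpha_h(a)\beta_h(b)\,C_h,\qquad\sum_h4^{|I_h|}\alpha_h(a)^2\le\|a\|^2,\qquad\sum_h4^{|I_h|}\beta_h(b)^2\le\|b\|^2 .$$

*Proof.* We use induction on $n$. For $n=0$ we have $a\star b=ab$. Otherwise write $a=a_0+x_na_1$ and $b=b_0+x_nb_1$, so that
$$a\star b=a_0\star b_0+\tfrac19x_n\,(a_1\star b_1).$$
Nonnegativity gives $|a_1|\le a_0$ and $|b_1|\le b_0$. Hence the following pairs consist of nonnegative functions of $n-1$ variables.

| $a'$ | $b'$ | factor |
|---|---|---|
| $(a_0+\lvert a_1\rvert/3)/\sqrt2$ | $(b_0-\lvert b_1\rvert/3)/\sqrt2$ | $1$ |
| $(a_0-\lvert a_1\rvert/3)/\sqrt2$ | $(b_0+\lvert b_1\rvert/3)/\sqrt2$ | $1$ |
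| $(a_1)_+/3$ | $(b_1)_+/3$ | $1+x_n$ |
| $(a_1)_-/3$ | $(b_1)_-/3$ | $1+x_n$ |
| $(a_1)_+/3$ | $(b_1)_-/3$ | $1-x_n$ |
| $(a_1)_-/3$ | $(b_1)_+/3$ | $1-x_n$ |

Multiply each $a'\star b'$ by its factor. The first two rows sum to $a_0\star b_0-\frac19|a_1|\star|b_1|$. The last four sum to $\frac19|a_1|\star|b_1|+\frac19x_n(a_1\star b_1)$. The total is $a\star b$.

Apply the induction hypothesis to each row. In every row, $a'$ depends only on $a$ and $b'$ only on $b$. The last four rows add one element to $I_h$, so
$$\sum_h4^{|I_h|}\alpha_h(a)^2\le\|a_0\|^2+\tfrac19\|a_1\|^2+4\cdot\tfrac29\|a_1\|^2=\|a\|^2 .$$
The calculation for $b$ is the same. □

### 4.2 Fractional points of a small LP

Let $\sigma\in\{\pm1\}^E$ be uniform, let $0<\lambda<1$, and let $q$ be a positive integer. A *$(\lambda,q)$-completion* assigns to each $\sigma$ a symmetric $n\times n$ matrix $\Gamma(\sigma)$ with two properties.

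- Its diagonal entries are $1$, and $\Gamma(\sigma)_{ij}=\lambda\sigma_{ij}$ for $ij\in E$.
- For each fixed $I\subseteq V$ with $|I|\le q$, the principal submatrix $\Gamma(\sigma)_I$ is positive definite with probability at least $1-4^{-q}$.

Let $P_E$ and $\phi_E$ denote projections onto the edge coordinates.

**Lemma 2.** *Suppose $G$ has a $(\lambda,q)$-completion, and let $\eta=\lambda/256$. For every LP $P$ of size $N$,*
$$\Pr[\eta\sigma\notin P_E]\le N^24^{-q}.$$

*Proof.* Let $B=\{\sigma:\eta\sigma\notin P_E\}$ and $p=\Pr[B]$.

*Step 1: dual certificates.* For uniform $y$, the vector $\phi_E(y)$ has mean zero and identity covariance. Every nonzero linear function therefore has a positive maximum on $P_E$. For $\sigma\in B$ we can thus choose $W(\sigma)\in\mathbb R^E$ with
$$\max_{z\in P_E}\langle W(\sigma),z\rangle=1<\eta\langle W(\sigma),\sigma\rangle. \tag{4}$$
Put $W=0$ outside $B$. LP duality gives, as in [6],
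$$F(\sigma,y):=\mathbf 1_B(\sigma)\big(1-\langle W(\sigma),\phi_E(y)\rangle\big)=\sum_{k=1}^Na_k(\sigma)b_k(y). \tag{5}$$
Here $a_k(\sigma)\ge0$ is an optimal dual multiplier of inequality $k$, taken to be zero outside $B$. The number $b_k(y)\ge0$ is the slack of that inequality at a fixed feasible point projecting to $\phi(y)$.

For $\sigma\in B$, the function $F(\sigma,\cdot)$ is nonnegative with mean 1, so its Fourier coefficients have absolute value at most 1. Hence $\mathbb EF^2\le p(1+|E|)\le pN$. The terms of (5) are nonnegative, so $\sum_k\|a_k\|^2\|b_k\|^2\le\mathbb EF^2$. By Cauchy–Schwarz,
$$\sum_k\|a_k\|\|b_k\|\le N\sqrt p. \tag{6}$$

*Step 2: a locally positive functional.* Define a linear functional $\Lambda_\sigma$ on functions of $x\in\{\pm1\}^n$ as follows. Set $\Lambda_\sigma(1)=1$. If $\Gamma(\sigma)_S\succ0$, set
$$\Lambda_\sigma(x^S)=\mathbb E\prod_{i\in S}\operatorname{sign}\xi_i,\qquad\xi\sim\mathcal N(0,\Gamma(\sigma)_S).$$
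Otherwise set $\Lambda_\sigma(x^S)=0$. On edges, $\Lambda_\sigma(x_ix_j)=\frac2\pi\arcsin(\lambda)\,\sigma_{ij}$.

If $\Gamma(\sigma)_{I_h}\succ0$, then $\Lambda_\sigma$ is a true expectation on functions of the variables in $I_h$, so $\Lambda_\sigma(C_h)\ge0$. In all cases $\Lambda_\sigma(C_h)\ge-2^{|I_h|}$.

*Step 3: an exact evaluation.* For $u\in\{\pm1\}^n$, let $\sigma^u$ have entries $\sigma_{ij}u_iu_j$. Put $a_k^\sigma(u)=a_k(\sigma^u)$ and $f_\sigma=\sum_ka_k^\sigma\star b_k$. The coefficient of $x^S$ in $f_\sigma$ is $9^{-|S|}\,\mathbb E_{u,y}[F(\sigma^u,y)u^Sy^S]$. By (5),
$$f_\sigma(x)=\mathbb E_u\Big[\mathbf 1_B(\sigma^u)\Big(1-\tfrac1{81}\sum_{ij\in E}W_{ij}(\sigma^u)\,u_iu_j\,x_ix_j\Big)\Big].$$
Let $\kappa=\frac{2}{81\pi}\arcsin\lambda$, so that $\kappa\ge2\eta$. Since $\sigma^u$ is uniform, (4) gives
$$\mathbb E_\sigma\Lambda_\sigma(f_\sigma)=\mathbb E_{\sigma,u}\big[\mathbf 1_B(\sigma^u)\big(1-\kappa\langle W(\sigma^u),\sigma^u\rangle\big)\big]\le-p. \tag{7}$$

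*Step 4: a bound in the other direction.* Every set $I$ satisfies $\Pr[\Gamma(\sigma)_I\not\succ0]\le4^{|I|-q}$; for $|I|>q$ this is trivial. Also $\mathbb E_\sigma\|a_k^\sigma\|^2=\|a_k\|^2$. Lemma 1 and Cauchy–Schwarz now give
$$\begin{aligned}
-\mathbb E_\sigma\Lambda_\sigma(a_k^\sigma\star b_k)
&\le\mathbb E_\sigma\sum_h2^{|I_h|}\alpha_h(a_k^\sigma)\,\beta_h(b_k)\,\mathbf 1[\Gamma(\sigma)_{I_h}\not\succ0]\\
&\le\Big(\mathbb E_\sigma\sum_h4^{|I_h|}\alpha_h(a_k^\sigma)^2\Big)^{1/2}\Big(\sum_h4^{|I_h|-q}\beta_h(b_k)^2\Big)^{1/2}\\
&\le2^{-q}\|a_k\|\|b_k\|.
\end{aligned}$$
The second line uses the fact that $\beta_h(b_k)$ does not depend on $\sigma$. Summing over $k$ and using (6) and (7) yields $p\le2^{-q}N\sqrt p$. □

### 4.3 Two completions

**Lemma 3.** *Let $q\ge2$. Every graph has a $(1/(10\sqrt q),q)$-completion. A graph of girth at least $8\log_2q+2$ has a $(1/8,q)$-completion.*

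*Proof.* For the first statement take $\Gamma=\mathrm{Id}+A/(10\sqrt q)$, where $A$ is the adjacency matrix signed by $\sigma$. Fix $I$ with $|I|\le q$. The unit sphere of $\mathbb R^I$ has a $1/4$-net of at most $9^q$ points, and $\|A_I\|\le2\max_v|v^\top A_Iv|$ over this net. Hoeffding's inequality gives $\Pr[|v^\top A_Iv|\ge s]\le2e^{-s^2/4}$ for each unit $v$. Therefore
$$\Pr\big[\|A_I\|\ge10\sqrt q\big]\le2\cdot9^qe^{-25q/4}\le4^{-q}.$$

For the second statement let $L=\lceil4\log_2q\rceil\ge4$. Then $q^2L\le2^L$, and the girth exceeds $2L$. Any two nodes are therefore joined by at most one non-backtracking walk of length at most $L$. If such a walk from $i$ to $j$ exists and has length $\ell$, let $K_{ij}$ be $4^{-\ell}$ times the product of its signs. Otherwise let $K_{ij}=0$. The matrix $\Gamma=(\mathrm{Id}+K)/2$ has unit diagonal and edge entries $\sigma_{ij}/8$.

Fix $\sigma$ and $I$ with $|I|\le q$. Let $H$ be the subgraph consisting of $I$ and all these short walks between nodes of $I$. It has at most $q^2L\le2^L$ nodes. A non-backtracking walk in $H$ with given endpoints and length $\ell$ is determined by its positions at times $L,2L,\dots$. There are consequently at most $2^\ell$ such walks.

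Let $A_\ell$ be the matrix that counts these walks with their signs, and let $Q$ be the diagonal degree matrix of $H$. Extending a walk by one step gives
$$A_1^2=A_2+Q,\qquad A_\ell A_1=A_{\ell+1}+A_{\ell-1}(Q-\mathrm{Id})\quad(\ell\ge2).$$
For $0\le s\le1/4$, the series $R(s)=\sum_{\ell\ge0}s^\ell A_\ell$ converges and satisfies
$$R(s)\big(\mathrm{Id}-sA_1+s^2(Q-\mathrm{Id})\big)=(1-s^2)\,\mathrm{Id}.$$
Thus $R(s)$ is symmetric, continuous and invertible on this interval. Since $R(0)=\mathrm{Id}$, it follows that $R(1/4)\succ0$.

On $I\times I$, the entries of $R(1/4)$ and $K$ differ by at most $\sum_{\ell>L}2^{-\ell}=2^{-L}$. Hence $K_I\succ-q2^{-L}\,\mathrm{Id}\succeq-\mathrm{Id}$, and $\Gamma_I\succ0$. □

*Proof of Theorem 2.* Take $q=\lceil\log_2N\rceil+1\le\log_2(4N)$ and the appropriate completion from Lemma 3. By Lemma 2, for at least three quarters of the patterns $\sigma$ there is a point $z(\sigma)\in P$ with edge coordinates $\eta\sigma$. Call these patterns good.

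Let $\sigma$ be the sign pattern of the edge coordinates of $g$. It is independent of their absolute values and of the node coordinates. Since $\|z(\sigma)-\phi(y)\|\le2\sqrt D$,
$$\|\Pi_{T(P,y)}g\|\ge\mathbf 1[\sigma\text{ good}]\,\frac{\langle g,z(\sigma)\rangle-\langle g,\phi(y)\rangle}{2\sqrt D}.$$
Take expectations. The node coordinates of $z(\sigma)$ contribute zero to the numerator. Its edge coordinates contribute at least $\frac34\sqrt{2/\pi}\,\eta|E|\ge\eta|E|/2$. Also $\mathbb E|\langle g,\phi(y)\rangle|\le\sqrt D$. Writing $\delta=\delta(P,y)$, we obtain
$$\sqrt\delta\ge\frac{\eta|E|}{4\sqrt D}-\frac12 .$$
Claim 1 gives $\sqrt\delta\ge1/2$, so $\delta\ge\eta^2|E|^2/(64D)$. If $|E|\ge n$, this is at least $\eta^2|E|/128$. If $|E|<n$, the same bound follows from $\delta\ge n/4$.

For the first completion, $\eta^2\ge c/\ln N$. For the second, $\eta$ is an absolute constant, and combining the bound with $\delta\ge n/4$ gives $\delta\ge cD$. □

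### 4.4 Discussion

For LPs of polynomial size, the second bound needs girth only of order $\log\log n$. For each fixed $r\ge3$ there are arbitrarily large $r$-regular graphs of girth $\Omega(\log n/\log r)$ [7]. On these graphs the bound applies up to size $\exp(n^{c/\log r})$.

The restrictions in Section 2 matter. The theorem covers cutting-plane methods that draw on a fixed family of $N$ valid inequalities, since they are no tighter than the whole family. It does not cover arbitrary input-dependent cuts, and it says nothing about predictions obtained by rounding fractional solutions. We have not optimized the constants.

## 5 Upper bounds for relaxed inference

### 5.1 Semidefinite inference

In contrast to Theorem 2, the cost of the semidefinite relaxation is bounded independently of the number of edges.

**Theorem 3.** *For every graph and every labeling,*
$$n/4\le\delta(\mathcal M,y)\le\delta(\mathcal S,y)\le4n.$$

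**Lemma 4.** *Let $b_1,\dots,b_D\in\mathbb R^r$, and put $\mathcal B(Z)=(b_e^\top Zb_e)_{e\le D}$ for symmetric $Z$. The closure $K$ of $\{\mathcal B(Z):Z\succeq0\}$ has $\delta(K)\le4r$.*

*Proof.* By passing to their span, assume that the $b_e$ span $\mathbb R^r$. Then $\|\mathcal BZ\|$ is at least a positive multiple of $\operatorname{tr}Z$ for $Z\succeq0$. The strictly concave function
$$\langle g,\mathcal BZ\rangle-\tfrac12\|\mathcal BZ\|^2+2\log\det Z$$
therefore has a unique maximizer $Z=Z(g)\succ0$. With $p=p(g)=\mathcal BZ$, the optimality condition is
$$\mathcal B^*(g-p)=-2Z^{-1}. \tag{8}$$
Pairing (8) with any positive semidefinite matrix shows that $g-p\in K^\circ$. Hence $\delta(K)\le\mathbb E\|p\|^2$ by (1). Pairing (8) with $Z$ gives
$$\|p\|^2=\langle g,p\rangle+2r. \tag{9}$$

Let $\mathcal H$ be the positive definite operator $Y\mapsto Z^{-1}YZ^{-1}$ on symmetric matrices. By the implicit function theorem, $p$ is smooth, with Jacobian
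$$J=\mathcal B(\mathcal B^*\mathcal B+2\mathcal H)^{-1}\mathcal B^* .$$
We have $0\preceq J\preceq\mathrm{Id}$, so $p$ is Lipschitz and $\mathbb E\|p\|^2$ is finite. We also have $J\preceq\frac12\mathcal B\mathcal H^{-1}\mathcal B^*$. The $e$th diagonal entry of the latter matrix is
$$\tfrac12\operatorname{tr}\big(b_eb_e^\top Zb_eb_e^\top Z\big)=\tfrac12p_e^2 .$$
Gaussian integration by parts now gives $\mathbb E\langle g,p\rangle=\mathbb E\operatorname{tr}J\le\frac12\mathbb E\|p\|^2$. Substituting into (9) yields $\mathbb E\|p\|^2\le4r$. □

*Proof of Theorem 3.* By Claim 1 and monotonicity, only the last inequality remains, and we may take $y=\mathbf 1$. For $z\in\mathcal S$, define $Z\succeq0$ by $Z_{ij}=\frac12\langle v_i-v_0,v_j-v_0\rangle$. Then
$$1-z_i=e_i^\top Ze_i,\qquad1-z_{ij}=(e_i-e_j)^\top Z(e_i-e_j). \tag{10}$$
So $-T(\mathcal S,\mathbf 1)$ lies in a cone of the kind in Lemma 4, with $r=n$. □

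### 5.2 An optimal linear program

The same lemma shows that the logarithm in Theorem 2 is the correct dependence on size.

**Theorem 4.** *Let $G$ be the complete graph on $n\ge4$ nodes, and let $N\ge n^3$. Every LP of size $N$ has cost at least $c(n+n^2/\ln N)$ at every labeling. Some LP of size $N$ has cost at most $C(n+n^2/\ln N)$ at every labeling.*

*Proof.* The lower bound combines Claim 1 and Theorem 2.

For the upper bound let $k=\lfloor\log_4(N/D)\rfloor$. Since $N/D\ge N^{1/3}\ge4$, we have $k\ge\frac16\log_4N$. Split the nodes into $\ell=\lceil n/k\rceil$ groups of size at most $k$. Assign each edge to the unordered pair of groups containing its endpoints, and each node to the pair consisting of its own group twice. This partitions the parts into classes.

Let $P$ be the product, over the nonempty classes, of the projections of $\mathcal M$ onto their coordinates. Each factor is the convex hull of at most $4^k$ points, so $P$ has size at most $D4^k\le N$.

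By (10) and Lemma 4, a factor involving $r$ nodes has cost at most $4r$. Costs add over products, and each node is involved in at most $\ell$ classes. The total is at most $4n\lceil n/k\rceil$. □

### 5.3 Learning

The upper and lower bounds can be seen on a single sample.

**Corollary 2.** *Let $m\le2^n$ and $d=25mn$. Fix the labelings and an LP $P$ of size $N$. With probability at least $1-2e^{-mn/2}$ over the Gaussian inputs, both of the following hold.*

*(a) Some unit vector fits every example under $\mathcal S$, and hence under $\mathcal M$. It has margin $\sqrt{n/D}$ in the sense of (3).*

*(b) Under $P$, every $w\ne0$ has a labeling among its maximizers on at most an $\varepsilon$ fraction of the inputs. Here $\varepsilon=C\ln N/n$ on the complete graph, and $\varepsilon=Cn/D$ under the girth condition of Theorem 2.*

*Proof.* For (a), use Theorem 3 and Theorem 1(a) with $t=2\sqrt{mn}$. For (b), let $\delta=\min_y\delta(P,y)$. If $\delta\ge32n$, Corollary 1 bounds the fraction by $400n/\delta$. Otherwise this bound is trivial. Now apply Theorem 2. □

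On the complete graph, then, any fixed LP of size $2^{o(n)}$ has 0/1 training error $1-o(1)$ for all nonzero weights, on a sample that is separable with a margin. The hypothesis of the perceptron bound in [1] fails, and for this loss the empirical term of its PAC-Bayes bound is $1-o(1)$. Part (b) does not refer to the labelings, so it also applies when they are generated by exact inference with a target weight vector.

Semidefinite inference does fit the sample. Use the perceptron update
$$w\leftarrow w+X_j^\top\frac{\phi(y^j)-z}{\|\phi(y^j)-z\|_1},$$
where $z\ne\phi(y^j)$ is a maximizer over $\mathcal S$. The update has nonpositive inner product with $w$. Its inner product with the vector from (a) is at least $\sqrt{n/D}$, and its norm is at most the largest norm $R$ of a feature vector. The argument in [1, Theorem 1] therefore gives at most $R^2D/n$ updates.

## 6 Related work

Following [1], Finley and Joachims [8] studied relaxed inference in structural SVMs, and Martins et al. [9] gave sufficient conditions for algorithmic separability. Meshi et al. [10] explained why training promotes tightness of the LP and why tightness carries over to test data. We ask instead how many weights tightness requires, and optimize over all LPs of a given size.

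Theorem 1 is an application of standard conic geometry [4, 5], and Chung et al. [11] use related geometry for the capacity of classifiers on manifolds. Chandrasekaran and Jordan [12] compared relaxations through the Gaussian complexity of their tangent cones, in a denoising problem. Their example of cut matrices gives the order of Theorem 3 for the complete graph. Our contributions are the bound for arbitrary graphs and the matching bounds over all linear programs. Computing a statistical dimension by integration by parts goes back to Meyer and Woodroofe [13]. Reis and Rothvoss [14] used a barrier potential for a related estimate in spectral sparsification.

The closest lower bounds we know are those of Fawzi [15] and Song and Parrilo [16]. They show that an LP containing the unit-trace positive semidefinite matrices, with Gaussian width at most $\rho$ times theirs, has size $\exp(\Omega((n/\rho^2)^{1/3}))$. In our normalization this tradeoff corresponds to a cost of order $n^2/\log^3N$, which gives no separation from exact inference beyond size $\exp(n^{1/3})$. Theorem 4 gives the correct order up to exponential size.

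The strategy of replacing the terms of a nonnegative factorization by nonnegative functions of few variables is due to Chan et al. [17], Göös et al. [18] and Kothari et al. [19]. Lemma 1 is a decomposition of this kind, proved here in the product form that Lemma 2 needs. Brown-Cohen and Raghavendra [20] carried the strategy to random constraint satisfaction problems. Gaussian rounding of locally positive definite matrices, with correlations that decay along paths, follows Charikar et al. [21]. Recent exponential lower bounds [22, 23] extend to semidefinite formulations. Theorem 2 concerns a task on which a small semidefinite program succeeds.

## 7 Conclusion

With Gaussian features, the gap between separability and algorithmic separability under LP-relaxed inference is typical, and it grows with the degree of the graph. For binary pairwise models, enlarging the LP to size $N$ recovers at most a factor of order $\log N$. On graphs of sufficiently large girth it recovers only a constant. Semidefinite inference keeps a constant fraction of the capacity of exact inference on every graph.

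It remains open to determine the best LP for graphs between the two cases settled here, and to find the sharp constants. Larger label sets, correlated features, and losses measured after rounding would each need further arguments.
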